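# How Robust Can a Causal Score Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an additive noise model with Gaussian noise, the causal order minimizes the sum of the log-variances of the regression residuals. A single record can change a variance arbitrarily, so Kusner, Sun, Sridharan and Weinberger replaced it by the interquartile range (IQR) in order to obtain differential privacy. We ask which robust measures of scale can be substituted in this way without losing the causal order. The IQR cannot: it reverses cause and effect in the standard cubic example at low noise. We then determine how robust a correct substitute can be. On $d$ variables, the largest possible breakdown point is exactly $1/d$. Under contamination $\eta\le 1/(2d)$, the smallest possible bias is $\Theta(\eta(d+\log(1/\eta)))$, with absolute constants. A penalized trimmed variance attains both bounds and identifies every order that the variance identifies. It also yields a consistent causal decision that is differentially private for the test set and needs no bound on the data.

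## 1 Introduction

A simple way to choose a causal order is to regress each variable on its predecessors, measure the spread of each residual, and prefer the order with the smallest product of spreads. If the noise is additive and Gaussian, and spread means standard deviation, no order does better than the causal one [5, 18].

The standard deviation is a poor statistic for data that are corrupted or confidential. Robust statistics are better suited to both situations [7]. For this reason Kusner et al. [15] introduced the *IQR score*, which measures spread by the interquartile range. They showed how to release it privately, and they computed the probability of a correct private decision *given that the non-private scores are correctly ordered*. They did not examine whether the model guarantees this ordering.

We show that it does not, and that the median absolute deviation, or any other scale with bias linear in the contamination, fails as well. A limited amount of robustness is nevertheless possible, and we find how much (Theorem 1). To our knowledge this trade-off has not been studied before.

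The trade-off arises because the residuals of any order are a volume-preserving image of the noise. If a wrong order compresses the bulk of the distribution, it must expand the distribution elsewhere. Suitable mechanisms place all of the expansion in the part that a robust scale ignores.

## 2 Related Work

Additive noise models (ANMs) were proposed for causal discovery by Hoyer et al. [10]. The variance score is analyzed by Bühlmann et al. [5] and Mooij et al. [18, Section 2.2.3]. Its correctness rests on the entropy identity used by Kpotufe et al. [14]. Our Lemma 4 is a trimmed version of that argument.

The closest negative result is due to Schultheiss and Bühlmann [21]. They keep the variance, make the noise non-Gaussian, and show that a wrong order can win. In all our examples the Gaussian model holds exactly, and the error comes from the choice of scale. Robust regressions and heavy-tailed likelihoods have been used for structure learning [9, 17, 23], but those works propose particular methods and do not address the limits of all residual scales. Subsequent work on privacy has analyzed the sensitivity of HSIC [13] and reused the regression bound of [15] for conditional independence testing [12].

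Our estimator builds on least trimmed squares [20]. The rate $\eta\log(1/\eta)$ is familiar as the error of outlier-removal estimators of covariance [6]. For estimating one Gaussian scale it is suboptimal, since the IQR achieves $O(\eta)$. Here it is unavoidable. The threshold $1/d$ is related to the propagation of cellwise outliers [1], although in our examples the outliers are produced by the uncontaminated model.

## 3 Background

Write $\Phi$ for the standard normal law and $\phi$ for its density. Let $\phi_s$ be the centered normal density with standard deviation $s$, and $\gamma_k$ the standard normal density on $\mathbb R^k$. The total variation (TV) distance $d_{TV}$ is half the $L^1$ distance. Distances between random variables refer to their laws.

### 3.1 Additive Noise Model

**Definition 1.** Variables $X_1,\dots,X_d$ of finite variance follow a *Gaussian ANM* if
$$X_j=f_j(X_1,\dots,X_{j-1})+\sigma_jZ_j,$$
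where the $f_j$ are Borel, $\sigma_j>0$, and the $Z_j$ are independent standard normals. In particular $X_1$ is Gaussian.

The *residuals* of an order $\pi$ are
$$R_j=X_{\pi(j)}-g_j(X_{\pi(1)},\dots,X_{\pi(j-1)}),\tag{1}$$
where $g_j$ is the conditional mean of $X_{\pi(j)}$ given its predecessors. An order is *valid* if its residuals are independent Gaussians, so that the data also follow a Gaussian ANM in that order.

The map $Z\mapsto R$ is a diagonal scaling followed by shears. For any Borel $g_j$, it is therefore a bijection that multiplies Lebesgue measure by $\prod_j\sigma_j$. In particular, residuals have densities.

### 3.2 Scale Scores

**Definition 2.** A *scale* $S$ assigns a positive number to each law on $\mathbb R$ with a density and finite variance. It satisfies $S(aU+c)=aS(U)$ for $a>0$, and $S(\Phi)=1$. The *score* of an order is $\sum_j\log S(R_j)$.

No continuity is assumed, and the normalization does not affect comparisons between orders. For $d=2$ and $S$ proportional to the IQR, this is the score of [15].

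**Definition 3.** A scale is *$d$-sound* if, in every Gaussian ANM on $d$ variables, no order has a score below the causal order's score $\sum_j\log\sigma_j$.

The standard deviation is $d$-sound for every $d$. Appending independent Gaussians shows that $d$-soundness implies $d'$-soundness for $d'\le d$. All valid orders have the same score, because their residual vectors have the same entropy. A failure of soundness therefore always favors an invalid order.

### 3.3 Robustness

**Definition 4** (cf. [11]). The *bias* of $S$ at the Gaussian model is
$$b_S(\eta)=\sup\{|\log S(P)|: d_{TV}(P,\Phi)\le\eta\}.$$
Its *breakdown point* is $\sup\{\eta:b_S(\eta)<\infty\}$.

## 4 Limits on Robustness

Our main result is the following. Table 1 compares it with the existing scores.

**Theorem 1.** *There is an absolute constant $c>0$ such that the following hold for every $d\ge2$.*

1. *Every $d$-sound scale $S$ has $b_S(\eta)=\infty$ for $\eta>1/d$. Moreover,*
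$$b_S(\eta)\ge c\,\eta\Big(d+\log\frac1\eta\Big)\quad\Big(0<\eta\le\frac1d\Big),\qquad \limsup_{\eta\to0}\frac{b_S(\eta)}{\eta\log(1/\eta)}\ge1.$$
2. *The scale $S_d$ defined in (5) is $d$-sound and has $b_{S_d}(\eta)<\infty$ for $\eta<1/d$. Moreover,*
$$b_{S_d}(\eta)\le 4\eta\Big(d+\log\frac1\eta\Big)\quad\Big(0<\eta\le\frac1{2d}\Big),\qquad \limsup_{\eta\to0}\frac{b_{S_d}(\eta)}{\eta\log(1/\eta)}=1.$$

*Table 1: Soundness and robustness of scales.*

| Scale | Sound | Breakdown point | Bias for small $\eta>0$ |
|---|---|---|---|
| Standard deviation [5] | for all $d$ | $0$ | $\infty$ |
| IQR [15] | for no $d\ge2$ | $1/4$ | $\Theta(\eta)$ |
| $S_d$ (optimal) | up to $d$ variables | $1/d$ | $\Theta(\eta(d+\log(1/\eta)))$ |

We prove part 1 in this section and part 2 in Section 5. Every lower bound uses the same observation. Suppose a Gaussian ANM on at most $d$ variables has an order, and numbers $s_j>0$, with $d_{TV}(R_j/s_j,\Phi)\le\eta_j$. Then $\log S(R_j)\le\log s_j+b_S(\eta_j)$, so every $d$-sound $S$ satisfies
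$$\sum_j b_S(\eta_j)\ \ge\ \sum_j\log\sigma_j-\sum_j\log s_j.\tag{2}$$

We need two facts about limits of residuals, both proved in Appendix A. The second concerns the low-noise regime also studied in [4].

**Lemma 1.** *Let $(W_n,\xi_n)\to(W,\xi)$ in TV on $\mathbb R^l\times\mathbb R$, where the limit has a density.*

*(a) If $h_n(W_n)\to0$ in probability, then $\xi_n-h_n(W_n)\to\xi$ in TV.*

*(b) Suppose the $\xi_n$ are integrable, $\mathbb E\xi^2<\infty$ and $\mathbb E[\xi\mid W]=0$. Suppose also that there are $W_n$-measurable events $G_n$ with $\mathbb P(G_n)\to1$ and $\sup_n\mathbb E[\xi_n^2 1_{G_n}]<\infty$. Then $\xi_n-\mathbb E[\xi_n\mid W_n]\to\xi$ in TV.*

**Lemma 2.** *Let $X,N$ be independent standard normals. Let $Y=f(X)+\sigma N$, with $f\in C^1$, $\inf f'>0$ and $\mathbb Ef(X)^2<\infty$. As $\sigma\to0$,*
$$Y\to f(X)\qquad\text{and}\qquad \frac{X-\mathbb E[X\mid Y]}\sigma\to\frac N{f'(X)}\qquad\text{in TV}.$$

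### 4.1 IQR Score

We start with the cubic mechanism used as a test case in [10].

**Theorem 2.** *Let $X,N$ be independent standard normals and $Y=X+aX^3+\sigma N$. For every $a>0$ and all sufficiently small $\sigma>0$, the population IQR score strictly prefers $Y\to X$.*

*Proof.* Let $H(t)=\mathbb P(|N|\le t)$, and let $z=0.6744\ldots$ solve $H(z)=1/2$. The normalized scale is $S=\mathrm{IQR}/(2z)$. Put $f(x)=x+ax^3$. Both limits in Lemma 2 have strictly increasing distribution functions, so the quartiles converge. It suffices to prove $S(f(X))\,S(N/f'(X))<1$.

Since $f$ is odd and increasing, $S(f(X))=1+az^2$. Since $N/f'(X)$ is symmetric, the required inequality is
$$\mathbb E\,H\Big(\frac{zf'(X)}{1+az^2}\Big)>\frac12 .$$
The argument of $H$ equals $(1-\lambda)z+\lambda\cdot3X^2/z$, where $\lambda=az^2/(1+az^2)\in(0,1)$. As $H$ is concave on $[0,\infty)$, it is enough that $\mathbb EH(3X^2/z)>1/2$. The events $|X|\ge z$ and $z/2\le|X|<z$ give
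$$\mathbb EH(3X^2/z)\ge\tfrac12H(3z)+\big(\tfrac12-H(z/2)\big)H(3z/4)\ge0.5\cdot0.95+0.23\cdot0.38>\tfrac12.\qquad\square$$

### 4.2 Two Variables

The next result rules out every scale with bias $O(\eta)$. We choose the mechanism so that the effect is Gaussian except for a mass $\eta$ moved from the center to distance about $\sqrt{2\log(1/\eta)}$. The backward residual compensates by shrinking, while remaining almost exactly Gaussian.

**Theorem 3.** *For every $\kappa\in(0,1/2)$ there is $\eta_0>0$ such that every $2$-sound scale satisfies*
$$b_S(\eta)+b_S(\kappa\eta)\ge(1-2\kappa)\,\eta\log(1/\eta)\qquad(0<\eta\le\eta_0).$$

*Proof.* Fix a smooth odd function $\chi$ supported in $[-1,1]$ with
$$\int|\chi'|\le4,\qquad I:=\int y\chi(y)\,dy\ge1-\kappa.$$
A smoothed version of $\operatorname{sgn}(y)1_{|y|\le1}$ will do. Implied constants depend only on $\chi$. For large $L$, put
$$\beta=\phi(L)L^{-4},\qquad u(x)=\beta\,\frac{\chi(x/L)}{\phi(x)},\qquad f(x)=x+u(x).$$
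Then
$$(u'(x)-xu(x))\,\phi(x)=\beta\chi'(x/L)/L.\tag{3}$$
Each of $|u|$, $|xu|$ and $|u'|$ has supremum $O(L^{-3})$ and Gaussian mean $O(\beta L^2)$. Hence $f'\ge1/2$, and
$$\mathbb E\big[u(X)^2+X^2u(X)^2+u'(X)^2\big]=O(\beta/L),\qquad \mathbb Eu'(X)=\mathbb E[Xu(X)]=\beta L^2I.$$

First consider the effect. The density of $f^{-1}(N)$ is $\phi(f)f'$. Taylor expansion and (3) give
$$d_{TV}(f(X),\Phi)=\tfrac12\mathbb E\big|e^{-Xu-u^2/2}(1+u')-1\big|=\tfrac12\mathbb E|u'-Xu|+O(\beta/L)\le2\beta+O(\beta/L).$$

Next consider the backward residual. With $\theta=-\log f'(X)$, the density of $N/f'(X)$ is $\mathbb E\,\phi_{e^\theta}$. We have
$$\bar\theta:=\mathbb E\theta=-\beta L^2I+O(\beta/L),\qquad \operatorname{Var}\theta=O(\beta/L).$$
The map $t\mapsto\phi_{e^t}\in L^1$ is twice continuously differentiable, and its second derivative has constant norm. Expanding around $\bar\theta$, the linear term has mean zero. Thus $\|\mathbb E\,\phi_{e^\theta}-\phi_{e^{\bar\theta}}\|_1=O(\beta/L)$.

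Given a small $\eta$, choose $L$ so that $\eta=2(1+\kappa)\beta$. Then $\log(1/\eta)\sim L^2/2$ as $\eta\to0$. By Lemma 2, for small enough $\sigma$, the variable $Y$ is within $\eta$ of $\Phi$, and $(X-\mathbb E[X\mid Y])/(\sigma e^{\bar\theta})$ is within $\kappa\eta$ of $\Phi$. Now (2) gives
$$b_S(\eta)+b_S(\kappa\eta)\ge-\bar\theta=\Big(\frac I{1+\kappa}+o(1)\Big)\eta\log\frac1\eta.$$
Finally, $I/(1+\kappa)>1-2\kappa$. $\square$

### 4.3 Breakdown Point

With $d$ variables, the residuals can take turns being outliers. A star graph with piecewise linear mechanisms is enough.

**Theorem 4.** *Every $d$-sound scale has $b_S(\eta)=\infty$ for all $\eta>1/d$.*

*Proof.* Partition $\mathbb R$ into intervals $I_0,\dots,I_{d-1}$ of Gaussian measure $1/d$. Let $X_0=Z_0$ and $\mu_j=\mathbb E[X_0\mid X_0\in I_j]$. For $1\le j<d$, let
$$X_j=M(X_0-\mu_j)1_{\{X_0\in I_j\}}+Z_j.$$
Consider the order $X_1,\dots,X_{d-1},X_0$, and let $M\to\infty$.

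On $\{X_0\in I_j\}$, the predecessors of $X_j$ equal their own noises, which are independent of $X_0$. By the choice of $\mu_j$, it follows that $\mathbb E[X_j\mid X_1,\dots,X_{j-1}]=0$. So the residual of $X_j$ is $X_j$ itself, which is within $1/d$ of $\Phi$.

Let $R$ be the residual of $X_0$. Fix $j\ge1$, and fix the $Z_i$ with $X_0\ne\mu_j$ in the interior of $I_j$. Put $w(x)=M(x-\mu_j)-X_j$. Let $h$ be the mean of $w(x)$ under the posterior law of $X_0$ given $X_1,\dots,X_{d-1}$. Since $w(X_0)=-Z_j$, we have $MR=-Z_j-h$.

On $I_j$, the unnormalized posterior density is $c_0\phi(x)e^{-w(x)^2/2}$, where $c_0=\exp(-\frac12\sum_{i\ne0,j}Z_i^2)$. Substitute $x=X_0+(Z_j+w)/M$. By dominated convergence, this part has mass asymptotic to $c_0\sqrt{2\pi}\,\phi(X_0)/M$, and the integral of $w$ against it is $o(1/M)$. Off $I_j$, the unnormalized density is at most $\phi(x)e^{-X_j^2/2}$, and $|X_j|\sim M|X_0-\mu_j|$. That part contributes $o(1/M)$ to both integrals. Hence $h\to0$.

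Apply Lemma 1(a) conditionally on $X_0\in I_j$, with $\xi_M=-Z_j$ and
$$W_M=\big(\mu_j+X_j/M,\ (X_i)_{i\ne0,j}\big)=\big(X_0+Z_j/M,\ (Z_i)_{i\ne0,j}\big).$$
It shows that the conditional law of $MR$ tends to $\Phi$ in TV. Only $I_0$ remains, so $d_{TV}(MR,\Phi)\le1/d+o(1)$. For $\eta>1/d$, inequality (2) now gives $d\,b_S(\eta)\ge\log M$ for all large $M$. $\square$

The proof shows that a scale with breakdown point above $1/d$ can prefer a wrong order by an arbitrarily large margin. This applies to the IQR whenever $d\ge5$.

### 4.4 Many Variables

It remains to obtain the term $d\eta$. We first show that, at the cost of auxiliary variables, volume is the only constraint on a symmetric residual law.

Call a density on $\mathbb R^k$ *unconditional* if it is invariant under sign changes of the coordinates. Let $\Lambda(v)$ be the standard Gaussian measure of the centered ball of volume $v$ in $\mathbb R^k$.

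**Lemma 3.** *Let $\kappa>0$, and let $q$ be an unconditional density on $\mathbb R^k$ such that*
$$\int_Eq\le\Lambda(|E|)+\kappa\quad\text{for every Borel set }E\text{ of finite volume}.\tag{4}$$
*There are a Gaussian ANM on $3k+1$ variables, an order, and numbers $s_j>0$ with $\prod s_j=\prod\sigma_j$, with the following property. Among the variables $R_j/s_j$, some $k$ are within TV distance $2\kappa$ of the respective marginals of $q$, and the others are within $2\kappa$ of $\Phi$.*

The proof is in Appendix B.

**Theorem 5.** *If $d\ge7$ and $0<\eta\le1/d$, every $d$-sound scale has $b_S(\eta)\ge d\eta/672$.*

*Proof.* Let $k$ be the largest even integer with $3k+1\le d$. Then $k\ge2$ and $k\ge d/6$. Put
$$p=k\eta/2\le1/6,\qquad t=p/7,\qquad s=(1+t)^{-1/2}.$$

We begin by making the level sets of the planar Gaussian slightly square. In polar coordinates $(\rho,\vartheta)$, define
$$g(x,y)=\frac1{2\pi}\exp\Big(-\frac{\rho^2(1+t\cos4\vartheta)}{2\sqrt{1-t^2}}\Big).$$
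Since $\int_0^{2\pi}(1+t\cos4\vartheta)^{-1}d\vartheta=2\pi/\sqrt{1-t^2}$, the superlevel sets of $g$ and $\gamma_2$ have equal areas. That is, the two functions are equimeasurable. So $g$ is an unconditional density. It is symmetric in $x$ and $y$; call its marginal $g_1$.

We have $\rho^2\cos4\vartheta=\rho^2-8y^2\cos^2\vartheta\ge x^2-7y^2$. Therefore
$$g(x,y)\le\frac1{2\pi}e^{-[(1+t)x^2+(1-7t)y^2]/2},\qquad g_1\le\frac{s}{\sqrt{1-7t}}\,\phi_s\le\frac{\phi_s}{1-p}.$$
It follows that $r=(\phi_s-(1-p)g_1)/p$ is a bounded even density. For large $K$, define
$$q(x)=(1-p)\prod_{i=1}^{k/2}g(x_{2i-1},x_{2i})+\frac pk\sum_{j=1}^k\phi_K(x_j)\prod_{i\ne j}r(x_i).$$
Every marginal of $q$ equals $\phi_s+\frac pk(\phi_K-r)$, which is within $p/k=\eta/2$ of $\phi_s$.

We check (4) with $\kappa=\eta/4$ for each component of this mixture. The first component is equimeasurable with $\gamma_k$, so it gives $E$ mass at most $\Lambda(|E|)$. Each other component has supremum $O(1/K)$. For large $K$ it therefore satisfies (4), because $\Lambda(v)\to1$ as $v\to\infty$.

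Apply Lemma 3, and multiply the $k$ distinguished numbers $s_j$ by $s$. All normalized residuals are then within $\eta$ of $\Phi$. By (2),
$$(3k+1)\,b_S(\eta)\ge\tfrac k2\log(1+t).$$
Hence $b_S(\eta)\ge\frac17\log(1+t)\ge t/8=k\eta/112\ge d\eta/672$. $\square$

*Proof of Theorem 1, part 1.* The first claim is Theorem 4. Theorem 3 with $\kappa=1/4$ gives $b_S(\eta)\ge\frac14\eta\log(1/\eta)$ below an absolute threshold. Since $b_S$ is nondecreasing, the same bound holds on $(0,1/2]$ with a smaller absolute constant. For $d\le6$ this suffices, since then $d\le9\log(1/\eta)$. For $d\ge7$, average it with Theorem 5.

Finally, suppose $b_S(\eta)\le\lambda\eta\log(1/\eta)$ for all small $\eta$. Theorem 3 gives $\lambda(1+\kappa)\ge1-2\kappa$ for every $\kappa\in(0,1/2)$, so $\lambda\ge1$. $\square$

## 5 An Optimal Score

### 5.1 Trimmed Variance

For $0\le\alpha<1$, define
$$v_\alpha(U)=\inf\big\{\mathbb E[w(U)(U-\mu)^2]:\ \mu\in\mathbb R,\ 0\le w\le1,\ \mathbb Ew(U)\ge1-\alpha\big\}.$$
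This definition also applies to empirical laws. We use three properties, for laws of finite variance.

**(P1)** If $U$ has a density, then $v_\alpha(U)$ is positive and continuous in $\alpha$, and the infimum is attained with $w$ an indicator. Indeed, for fixed $\mu$ the best $w$ keeps the interval of mass $1-\alpha$ centered at $\mu$. The resulting value is positive and jointly continuous in $(\alpha,\mu)$. It tends to infinity with $|\mu|$, locally uniformly in $\alpha$.

**(P2)** If $d_{TV}(P,Q)\le\eta$ and $\alpha+\eta<1$, then $v_{\alpha+\eta}(Q)\le v_\alpha(P)$. To see this, replace the measure $wP$ by $\min(wP,Q)$, which loses mass at most $\eta$.

**(P3)** The functional $\sqrt{v_\alpha}$ is 1-Lipschitz in the 2-Wasserstein distance. Given a coupling $(U,U')$, use the weight $\mathbb E[w(U)\mid U']$ and Minkowski's inequality.

Our scale lets each law choose its own trimming level and charges for the amount trimmed:
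$$S_d(U)=\inf_{0\le\alpha<1/d}e^{\omega(\alpha)}\sqrt{v_\alpha(U)},\qquad 
\omega(\alpha)=\alpha\log\frac1\alpha+\alpha\sqrt{d\log\frac1\alpha}+\frac{(d+1)\alpha}{1-d\alpha}.\tag{5}$$
Here $\omega(0)=0$. Since $\omega(\alpha)\to\infty$ as $\alpha\to1/d$, (P1) shows that the infimum is attained for laws with a density.

### 5.2 Soundness and Bias

The charge covers the most that an order can gain by trimming. Define
$$\Omega(p)=p\log\frac1p+p\sqrt{d\log\frac1p}+\frac{(d+1)p}{1-p},\qquad\Omega(0)=0.$$
For $\alpha_1,\dots,\alpha_d\in[0,1/d)$ with sum $p$,
$$\Omega(p)\le\sum_j\omega(\alpha_j).\tag{6}$$
For the first two terms this follows from $\alpha_j\le p$. For the third, apply Jensen's inequality to $x/(1-x)$ at the points $d\alpha_j$.

**Lemma 4.** *In a Gaussian ANM on $d\ge2$ variables, let $R$ be given by (1) for any order and any square-integrable functions $g_j$. Let $\alpha_j\ge0$ have sum $p<1$. Then*
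$$\sum_j\log\sigma_j-\frac12\sum_j\log v_{\alpha_j}(R_j)\le\Omega(p).$$
*Equality holds if and only if $p=0$ and the $R_j$ are independent Gaussians.*

*Proof.* Put $V_j=v_{\alpha_j}(R_j)$. By (P1), $V_j=\mathbb E[(R_j-\mu_j)^21_{E_j}]$ for some $\mu_j$ and some event $E_j$ of probability $1-\alpha_j$. The law of $Z$ has no atoms, so we can choose an event $E\subseteq\bigcap_jE_j$ of probability exactly $1-p$.

Let $q$ be the product of the normal densities with means $\mu_j$ and variances $V_j/(1-p)$. The function $z\mapsto q(R(z))\prod_j\sigma_j$ is a probability density. By Jensen's inequality,
$$\mathbb E\Big[\log\frac{q(R)\prod_j\sigma_j}{\gamma_d(Z)}\ \Big|\ E\Big]\le\log\frac1{1-p}.$$
Since $\mathbb E[(R_j-\mu_j)^2\mid E]\le V_j/(1-p)$, this gives
$$\sum_j\log\sigma_j-\frac12\sum_j\log V_j\le\Big(1+\frac d2\Big)\log\frac1{1-p}+\frac12\,\mathbb E\big[d-|Z|^2\mid E\big].\tag{7}$$
If $p=0$, the right side vanishes. Equality then holds exactly when $R$ has density $q$, that is, when the $R_j$ are independent Gaussians.

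Now let $p>0$ and $\ell=\log(1/p)$. For $0<\lambda<1/2$, the standard chi-square bound [16] is
$$\log\mathbb Ee^{\lambda(|Z|^2-d)}=-d\lambda-\tfrac d2\log(1-2\lambda)\le\frac{d\lambda^2}{1-2\lambda}.$$
Apply Jensen's inequality conditionally on $E^c$, and choose $1/\lambda=2+\sqrt{d/\ell}$. Then
$$\mathbb E\big[|Z|^2-d\mid E^c\big]\le\frac\ell\lambda+\frac{d\lambda}{1-2\lambda}=2\ell+2\sqrt{d\ell}.$$
Put $J=p(\ell+\sqrt{d\ell})$. Maximizing each term over $p$ gives $J\le1/e+\sqrt{d/(2e)}\le d/2$. Since $|Z|^2-d$ has mean zero, the last term of (7) is at most
$$\frac J{1-p}\le J+\frac d2\cdot\frac p{1-p}.$$
The strict inequality $\log\frac1{1-p}<\frac p{1-p}$ completes the proof. $\square$

**Theorem 6.** *For $d\ge2$, $S_d$ is a $d$-sound scale, and its score is minimized by exactly the valid orders. Moreover, $b_{S_d}(\eta)\le\omega(\eta)$ for all $\eta<1/d$.*

*Proof.* Let $\alpha_j$ attain the infimum in $S_d(R_j)$. Lemma 4 and (6) give
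$$\sum_j\log S_d(R_j)\ge\sum_j\log\sigma_j,$$
with equality only for a valid order. Applied to $d$ independent standard normals, this shows $S_d(\Phi)\ge1$. Taking $\alpha=0$ shows $S_d(\Phi)\le1$. Equivariance is immediate, so $S_d$ is a $d$-sound scale. All valid orders attain the minimum by Section 3.2.

Let $d_{TV}(P,\Phi)\le\eta<1/d$. By (P2), $v_\eta(P)\le1$, so $\log S_d(P)\le\omega(\eta)$. In the other direction, for every $\alpha<1/d$,
$$\tfrac12\log v_\alpha(P)\ge\tfrac12\log v_{\alpha+\eta}(\Phi)\ge-\Omega(\alpha+\eta)\ge-\omega(\alpha)-\omega(\eta).$$
The first step is (P2). The second is Lemma 4 for independent standard normals with trimming levels $(\alpha+\eta,0,\dots,0)$. The third is (6) at $(\alpha,\eta,0,\dots,0)$. Hence $\log S_d(P)\ge-\omega(\eta)$. $\square$

Thus $S_d$ identifies the same orders as the variance. Because Lemma 4 allows arbitrary $g_j$, a competing order also cannot get below $\sum_j\log\sigma_j$ by using robust or misspecified regressions.

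*Proof of Theorem 1, part 2.* The function $\omega$ is finite on $[0,1/d)$, and $\omega(\eta)\sim\eta\log(1/\eta)$ as $\eta\to0$. Together with part 1, this gives the value of the limit superior. For $\eta\le1/(2d)$,
$$\omega(\eta)\le\eta\Big(\tfrac32\log\tfrac1\eta+\tfrac d2+2(d+1)\Big)\le4\eta\Big(d+\log\tfrac1\eta\Big).\qquad\square$$

## 6 Test Set Privacy

We now return to the purpose for which the IQR score was introduced. As in [15], the regressions are fitted on a training set and the residuals are computed on an independent test set of $m$ records. A randomized output is *$\epsilon$-differentially private for the test set* if replacing one test record changes the probability of any event by at most a factor $e^\epsilon$. For a statistic that changes by at most $\Delta$ under such a replacement, adding Laplace noise of scale $\Delta/\epsilon$ achieves this [8].

We release a count of how far the data are from changing the decision. This device comes from [7, 22]; see also [2]. Set $v_\alpha=\infty$ for $\alpha<0$. For $|u|<1/d$, define
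$$F_u(P)=\inf_{0\le\alpha<1/d}e^{\omega(\alpha)}\sqrt{v_{\alpha-u}(P)}.$$
Then $F_0=S_d$, and $F_u$ is nondecreasing in $u$.

> **Algorithm 1: Private comparison of orders $\pi$ and $\pi'$**
>
> 1. Compute the empirical laws $P_j$ and $P'_j$ of the test residuals of $\pi$ and $\pi'$.
> 2. For integers $|t|<m/d$, let $H_t=\operatorname{sgn}\big(\prod_jF_{-t/m}(P'_j)-\prod_jF_{t/m}(P_j)\big)$.
> 3. Release $\Gamma+\mathrm{Lap}(2/\epsilon)$, where $\Gamma=\sum_tH_t$.
> 4. Choose $\pi$ if the released value is positive, and $\pi'$ otherwise.

**Theorem 7.** *Algorithm 1 is $\epsilon$-differentially private for the test set.*

*Suppose further that the data are i.i.d. from a fixed Gaussian ANM, that $\pi$ is valid and $\pi'$ is not, and that the $L^2$ errors of the fitted regressions tend to zero in probability as $m\to\infty$. Then there is $u>0$, depending only on the model and the two orders, such that the algorithm chooses $\pi$ with probability at least*
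$$1-\tfrac12e^{-\epsilon um/2}-o(1).$$
*This holds even if an adversary replaces up to $um$ test records. The $o(1)$ term does not depend on $\epsilon$.*

*Proof.* Replacing one record moves each empirical law $P$ to a law $\tilde P$ within TV distance $1/m$. By (P2), $F_{t/m}(\tilde P)\le F_{(t+1)/m}(P)$, and likewise with $P$ and $\tilde P$ exchanged. Thus $\tilde H_t\ge H_{t+1}$ whenever both are defined. Summing gives $\tilde\Gamma\ge\Gamma-2$. By symmetry $|\tilde\Gamma-\Gamma|\le2$, which proves privacy.

For a population residual law, (P1) shows that $\log v_\alpha$ is uniformly continuous on $[0,3/4]$. This gives $F_{-u}\to F_0$ as $u\downarrow0$. Evaluating $F_u$ at $\alpha^*+u$, where $\alpha^*$ attains (5), gives $F_u\to F_0$. By Theorem 6, we can therefore fix $0<u<1/(4d)$ such that the population laws satisfy
$$\prod_jF_{-2u}(P'_j)>\prod_jF_{2u}(P_j).\tag{8}$$

The uncorrupted empirical residual laws converge to the population laws in 2-Wasserstein distance, in probability. This follows from the law of large numbers and the consistency of the regressions. By (P3), the ratios of the empirical to the population values of $v_\alpha$ tend to one uniformly on $[0,3/4]$. So (8) holds for the empirical laws with probability $1-o(1)$.

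On that event, $H_t=1$ for all $t\le2um$, and hence $\Gamma\ge4um-1$. After corruption, $\Gamma\ge2um-1\ge um$ for large $m$. The Laplace noise is at most $-um$ with probability $\frac12e^{-\epsilon um/2}$. $\square$

## 7 Conclusion

A robust scale can replace the variance in the Gaussian ANM score, but its breakdown point is at most $1/d$ and its bias is at least of order $\eta(d+\log(1/\eta))$. The IQR violates the bias bound already for two variables. The penalized trimmed variance meets both bounds and supports a consistent private decision.

Two questions remain. Theorems 2–4 use mechanisms with a single parent, whereas Theorem 5 uses discontinuous mechanisms with interacting parents, and we do not know whether the term $d\eta$ persists on sparse graphs. We also do not know the optimal growth of the bias as $\eta$ approaches $1/d$.

## Appendix A: Limits of Residuals

*Proof of Lemma 1.* Couple the variables so that $(W_n,\xi_n)=(W,\xi)$ outside an event of probability $\tau_n\to0$.

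(a) We have $h_n(W)\to0$ in probability. If $p_W$ is the conditional density of $\xi$ given $W$, then
$$d_{TV}(\xi_n-h_n(W_n),\xi)\le\tau_n+\tfrac12\mathbb E\,\|p_W(\cdot+h_n(W))-p_W\|_1.$$
This tends to zero by continuity of translation in $L^1$ and bounded convergence.

(b) Let $h_n(W_n)=\mathbb E[\xi_n\mid W_n]$ and $e_n(W_n)=1_{G_n}\operatorname{sgn}h_n(W_n)$. Since $\mathbb E[\xi e_n(W)]=0$,
$$\mathbb E\big[|h_n(W_n)|1_{G_n}\big]=\mathbb E\big[\xi_ne_n(W_n)-\xi e_n(W)\big]=O(\sqrt{\tau_n})$$
by Cauchy–Schwarz. Thus $h_n(W_n)\to0$ in probability, and (a) applies. $\square$

*Proof of Lemma 2.* Put $W_\sigma=f^{-1}(Y)$ and $\xi_\sigma=(X-W_\sigma)/\sigma$. Their joint density is
$$\phi(w+\sigma z)\,\phi\Big(\frac{f(w)-f(w+\sigma z)}\sigma\Big)f'(w).$$
It converges pointwise to $\phi(w)\phi(f'(w)z)f'(w)$, the density of $(X,N/f'(X))$. By Scheffé's lemma the convergence holds in TV. In particular $Y=f(W_\sigma)\to f(X)$. Since $|\xi_\sigma|\le|N|/\inf f'$, Lemma 1(b) applies to
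$$\xi_\sigma-\mathbb E[\xi_\sigma\mid W_\sigma]=(X-\mathbb E[X\mid Y])/\sigma.\qquad\square$$

## Appendix B: Proof of Lemma 3

We approximate $q$ by a mixture of rearranged Gaussians, following Rado's argument for majorization [19]. We then realize each rearrangement with two auxiliary blocks of variables, in the spirit of reversible computation [3].

**Step 1: rearrangements.** Take a cubic grid that contains the coordinate hyperplanes. Select $n$ open cubes in the positive orthant. Let $E_i$ be the union of the $2^k$ reflections of the $i$th cube, and let $v=|E_i|$. Put
$$a_i=\int_{E_i}\gamma_k,\qquad c_i=\int_{E_i}q,\qquad\iota=\kappa/3.$$
Both densities are unconditional. We can therefore choose the grid and cubes so that $\sum_ia_i1_{E_i}/v$ and $\sum_ic_i1_{E_i}/v$ are within $\iota$ in $L^1$ of $\gamma_k$ and $q$, respectively.

Let $a_{[r]}$ and $c_{[r]}$ be the sums of the $r$ largest entries. By (4),
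$$c_{[r]}\le\Lambda(rv)+\kappa\le a_{[r]}+\iota+\kappa,\qquad |c_{[n]}-a_{[n]}|\le\iota.$$
For $\psi\in[-1,1]^n$, let $\psi_{(1)}\ge\dots\ge\psi_{(n)}$ be its sorted entries. Let $a_\tau$ range over the permutations of $a$. The rearrangement inequality and summation by parts give
$$\langle\psi,c\rangle-\max_\tau\langle\psi,a_\tau\rangle\le\sum_{r<n}(\psi_{(r)}-\psi_{(r+1)})(c_{[r]}-a_{[r]})+\psi_{(n)}(c_{[n]}-a_{[n]})\le2\kappa+3\iota.$$
By duality, $c$ is within $\ell^1$ distance $2\kappa+3\iota$ of a convex combination of the $a_\tau$.

Each permutation defines a bijection $T$ of $\mathbb R^k$. It permutes the selected cubes by translations, commutes with sign changes, and is the identity outside $\bigcup_iE_i$. It preserves volume, and $T-\mathrm{id}$ is bounded. We conclude that a finite mixture of the unconditional densities $\gamma_k\circ T^{-1}$ is within $2\kappa+5\iota$ of $q$ in $L^1$. Its TV distance from $q$ is thus strictly less than $2\kappa$.

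**Step 2: the model.** Let $V$ be a standard normal variable. It selects one of the finitely many maps $T_V$, with the mixture probabilities, according to the interval in which it falls. Let $A_0,B,N$ be independent standard normal vectors in $\mathbb R^k$, independent of $V$. Set
$$A=MA_0,\qquad C=A-T_V(B)+\delta N.$$
This is a Gaussian ANM in the order $V,A,B,C$, and $\prod\sigma_j=(M\delta)^k$.

Use the competing order $V,C,A,B$. Take $s_j$ equal to $1,M,1,\delta$ on these four blocks, respectively, so that $\prod s_j=\prod\sigma_j$. The residual of $V$ is standard normal. Every later regression conditions on $V$, so it suffices to treat a fixed map $T$. Put
$$D=A-C=T(B)-\delta N.$$

**Step 3: the blocks $C$ and $A$.** Fix $\delta$ and let $M\to\infty$. The vector $D$ has an unconditional density $q_D$. The joint density of $(C/M,D)$ is $\gamma_k(x+y/M)q_D(y)$, which converges in $L^1$ to $\gamma_k(x)q_D(y)$. Second moments stay bounded. In the limit, each coordinate has conditional mean zero given the earlier ones.

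The residual of $A_i$ given $(C,A_{<i})$ equals the residual of $D_i$ given $(C,D_{<i})$. By Lemma 1(b), it converges in TV to $D_i$. By the same lemma, the residual of $C_i$, divided by $M$, converges to $\Phi$. Also, $D\to T(B)$ in TV as $\delta\to0$.

**Step 4: the block $B$.** Put $\xi=(B-T^{-1}(D))/\delta$. Conditioning on $(C,A,B_{<i})$ is equivalent to conditioning on $(A,D,\xi_{<i})$, and $A$ is independent of $(D,\xi)$. The residual of $B_i$, divided by $\delta$, is therefore
$$\xi_i-\mathbb E[\xi_i\mid D,\xi_{<i}].\tag{9}$$
This does not depend on $M$.

Let $\delta\to0$. By continuity of translation in $L^1$, $(D,N)\to(T(B),N)$ in TV. Let $G$ be the event that $D$ is at distance more than $\sqrt\delta$ from every grid hyperplane. Then $\mathbb P(G)\to1$.

On $G\cap\{|N|\le\delta^{-1/2}\}$, the points $D$ and $T(B)=D+\delta N$ lie in the same open cube. There $T^{-1}$ is a translation, so $\xi=N$. Hence $(D,\xi)\to(T(B),N)$ in TV.

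With $K=\sup|T^{-1}-\mathrm{id}|$, we always have $|\xi-N|\le2K/\delta$. On $G$, the event $\xi\ne N$ forces $1/\delta<|N|^2$. Thus $|\xi|\le|N|+2K|N|^2$ on $G$, and $\mathbb E[|\xi|^21_G]$ is bounded. Lemma 1(b) shows that (9) converges to $\Phi$ in TV.

Finally, choose $\delta$ small and then $M$ large, simultaneously for the finitely many maps $T$. Averaging over $V$ and using Step 1 proves the lemma. $\square$
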